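# On conditional independence and tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Matúš, a family of positive distributions on a product of finite sets that is defined by conditional independence constraints is a Markov model over an undirected graph once it is log-convex. It is shown that closure under a single power $P\mapsto P^t/Z$, $t\neq 0,\pm1$, suffices when every variable has at least three states. The same holds for positive definite quantum states, whose Markov models are in general not log-convex. With binary variables, the exceptions are recognized by a condition on paths. Matúš's theorem follows, binary variables included. It is also extended to positive densities on standard Borel spaces. Without positivity, graphs are replaced by connectivity structures; this is proved for distributions dominated by a product measure and, on uncountable spaces, for arbitrary ones.

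*Keywords:* Conditional independence, tempering, log-convexity, graphical Markov models, quantum Markov networks, Hammersley–Clifford theorem.

## 1. Main result

Let $N$ be a finite set of sites and $X_i$, $i\in N$, finite sets with at least two elements. A site is *binary* if $|X_i|=2$. Each site is declared *classical* or *quantum*, and $\mathcal A_i$ is accordingly the algebra of the diagonal or of all complex matrices indexed by $X_i$. A *state* is a positive definite matrix of unit trace in $\mathcal A=\bigotimes_i\mathcal A_i$. Thus, the states are the matrices
$$\rho_h=e^h/\operatorname{tr}e^h,\qquad h\in\mathcal A\ \text{Hermitian}.$$
Diagonal states are identified with the positive probability measures (pm's) on $X_N=\prod_i X_i$. When all sites are classical there are no other states.

Unions of subsets of $N$ are written by juxtaposition, and $i$ also stands for $\{i\}$. Let $H(I)$ be the von Neumann entropy of the marginal of a state to $I\subseteq N$. For disjoint $A,B,K$, the state satisfies the *conditional independence constraint* $(A,B|K)$ if
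$$H(AK)+H(BK)=H(ABK)+H(K).$$
For pm's this is the usual notion. The constraints with singletons $A=i$ and $B=j$ are written $(ij|K)$, and $\mathcal L$ always denotes a set of them. The states that satisfy all of $\mathcal L$ form the family $\mathcal P^+_{\mathcal L}$.

Let $G$ be an undirected graph on $N$. Its *Markov model* $\mathcal M_G^+$ consists of the states that satisfy $(A,B|K)$ whenever $K$ separates $A$ from $B$. The family $\mathcal F_G^+$ consists of those $\rho_h$ for which $h$ is a sum of Hermitian elements of $\mathcal A$, each acting only on a clique. The two families coincide when all sites are classical [6, Theorem 3.9]. In general, $\mathcal M_G^+\subseteq\mathcal F_G^+$ [8], and the inclusion can be strict.

A family is *log-convex* if it contains $\rho_{tg+(1-t)h}$, $0<t<1$, along with $\rho_g$ and $\rho_h$. The *powers* of $\rho_h$ are the states $\rho_{th}$, $t\in\mathbb R$. A family will be called *tempered* if for each member $\rho_h$ it contains $\rho_{th}$ for infinitely many $t$. Any one of the following conditions makes $\mathcal P^+_{\mathcal L}$ tempered:

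- it is closed under $\rho_h\mapsto\rho_{th}$ for one fixed $t\ne0,\pm1$, for instance under normalized squaring;
- each member $\rho_h$ has $\rho_{th}$ in the family for some $0<t<1$, which may depend on $h$;
- it is log-convex.

The first two conditions can be iterated, and for the third one it suffices to note that $\rho_0\in\mathcal P^+_{\mathcal L}$.

In the graph $G_{\mathcal L}$, two different sites $i,j$ are adjacent unless $(ij|K)\in\mathcal L$ for some $K$. A *bypass* is a path in $G_{\mathcal L}$ that joins $i$ to $j$ and avoids $K$, for some $(ij|K)\in\mathcal L$. Every bypass has an inner vertex.

**Theorem 1.** *Let $\mathcal P^+_{\mathcal L}$ be tempered and $G=G_{\mathcal L}$.*

(i) *The log-convex hull of $\mathcal P^+_{\mathcal L}$ is $\mathcal F_G^+$.*

(ii) *If there is no bypass then $\mathcal P^+_{\mathcal L}=\mathcal M_G^+$.*

(iii) *If there is a bypass then $\mathcal P^+_{\mathcal L}$ is not the Markov model of any graph, and all inner vertices of every shortest bypass are binary.*

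*In particular, if no site is binary then $\mathcal P^+_{\mathcal L}=\mathcal M_G^+$.*

For classical sites and a log-convex family, part (i) reads $\mathcal P^+_{\mathcal L}=\mathcal F_G^+$, which is the main theorem of Matúš [11, Theorem 1]. The first corollary shows that the restriction on binary sites is sharp. The second one determines the log-convex families in the presence of quantum sites.

**Corollary 1.** *Let $|N|\geq3$. The tempered families of the form $\mathcal P^+_{\mathcal L}$ are exactly the Markov models of undirected graphs if and only if no site is binary.*

**Corollary 2.** *The family $\mathcal P^+_{\mathcal L}$ is log-convex if and only if it equals $\mathcal M^+_G$ for $G=G_{\mathcal L}$ and the neighbours of each quantum site are pairwise adjacent. In this case it also equals $\mathcal F_G^+$.*

Section 2 expresses conditional independence through iterated commutators. Section 3 draws the consequences of tempering that concern interactions and paths; these settle the classical case. The noncommutative argument and the proofs of the above assertions are in Section 4. Earlier work is discussed in Section 5. In Section 6, Theorem 2 describes log-convex families on general state spaces, with and without positivity.

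## 2. Interaction spaces and commutators

The facts collected here are essentially known, see Subsection 5.1.

Let $\mathcal B_I$ be the algebra of all matrices $a\otimes1$ with $a$ indexed by $X_I=\prod_{i\in I}X_i$, regardless of the types of the sites. Its commutant is $\mathcal B_{N\setminus I}$. Let $E_Ix$ be the average of $uxu^*$ over the unitary group of $\mathcal B_{N\setminus I}$. Then $E_I$ is the normalized partial trace, viewed as a projection onto $\mathcal B_I$. It preserves the Hermitian part of $\mathcal A$, commutes with left and right multiplications by $\mathcal B_I$, and $E_IE_J=E_{I\cap J}$. The projections
$$\Pi_L=\prod_{\ell\in L}(\mathrm{id}-E_{N\setminus\ell})\prod_{\ell\notin L}E_{N\setminus \ell},\qquad L\subseteq N,$$
annihilate each other, and $E_I=\sum_{L\subseteq I}\Pi_L$. Their ranges are the *interaction spaces*.

**Lemma 1.** *If $b\in\mathcal B_j$ then $\Pi_L[x,b]=[\Pi_Lx,b]$. This vanishes for all $b\in\mathcal B_j$ if and only if $j\notin L$ or $\Pi_Lx=0$.*

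*Proof.* For $\ell\ne j$, the map $E_{N\setminus\ell}$ commutes with multiplications by $b$. Moreover, $E_{N\setminus j}[x,b]=0=[E_{N\setminus j}x,b]$. The identity follows. The matrix $\Pi_Lx$ commutes with $\mathcal B_j$ exactly when it is fixed by $E_{N\setminus j}$, and $E_{N\setminus j}\Pi_L$ equals $\Pi_L$ for $j\notin L$ and zero otherwise. □

Let $D_hx=[h,x]$. This is a derivation, so that
$$D_h[x,y]=[D_hx,y]+[x,D_hy].\tag{1}$$
For Hermitian $h$, let $\mathcal C_p(A)$ be the algebra generated by the spaces $D_h^q\mathcal B_A$, $0\le q\le p$. It is a unital $*$-algebra. By the Leibniz rule, it is generated by the algebras $\mathcal C_p(i)$, $i\in A$, and $D_h\mathcal C_p(A)\subseteq\mathcal C_{p+1}(A)$. For the normalized Haar measure on any compact group of unitaries,
$$h-\int uhu^*\,du=\int (D_hu)\,u^*\,du .\tag{2}$$

Let $A,B,K$ partition $N$. By [3, Theorem 6], a density matrix satisfies $(A,B|K)$ if and only if there is an orthogonal decomposition $\mathbb C^{X_K}=\bigoplus_\alpha V'_\alpha\otimes V''_\alpha$ in which it takes the form
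$$\bigoplus_\alpha q_\alpha\,\sigma'_\alpha\otimes\sigma''_\alpha .\tag{3}$$
Here $(q_\alpha)$ is a pm, and $\sigma'_\alpha$ and $\sigma''_\alpha$ are density matrices on $\mathbb C^{X_A}\otimes V'_\alpha$ and $V''_\alpha\otimes\mathbb C^{X_B}$, respectively.

**Lemma 2.** *If $A,B,K$ partition $N$ then $\rho_h$ satisfies $(A,B|K)$ if and only if $[D_h^ma,b]=0$ for all $m\ge0$, $a\in\mathcal B_A$ and $b\in\mathcal B_B$.*

*Proof.* Taking logarithms in (3) gives $h=h'+h''$ with commuting $h'\in\mathcal B_{AK}$ and $h''\in\mathcal B_{BK}$. Then $D_h^ma=D_{h'}^ma\in\mathcal B_{AK}$.

Conversely, assume that the commutators vanish. The $*$-algebra $\mathcal C=\bigcup_p\mathcal C_p(A)$ is invariant under $D_h$ and lies between $\mathcal B_A$ and $\mathcal B_{AK}$. Therefore, it is the tensor product of $\mathcal B_A$ with a unital $*$-subalgebra of $\mathcal B_K$. The latter equals $\bigoplus_\alpha\operatorname{End}(V'_\alpha)\otimes1$ for a suitable decomposition of $\mathbb C^{X_K}$. Let $h''$ be the average of $uhu^*$ over the unitaries of $\mathcal C$. It commutes with $\mathcal C$, and $h'=h-h''\in\mathcal C$ by (2). Hence $e^h=e^{h'}e^{h''}$ is proportional to a matrix of the form (3). □

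Let $\operatorname{cl}(i)$ consist of $i$ and its neighbours in a graph $G$.

**Lemma 3.** *The following are equivalent:*

(a) *$\rho_h\in\mathcal M_G^+$;*

(b) *$\rho_h$ satisfies $(ij|N\setminus ij)$ for all different nonadjacent $i,j$;*

(c) *$D_h^m\mathcal B_i\subseteq\mathcal B_{\operatorname{cl}(i)}$ for all $i\in N$ and $m\ge0$.*

*Proof.* Obviously (a) implies (b), and (b) implies (c) by Lemma 2. Assume (c), and let $K$ separate $A$ from $B$. By strong subadditivity [9], the constraint $(A,B|K)$ is inherited from larger sets $A,B$. They can thus be assumed to partition $N\setminus K$, with no edge between them. Then $\mathcal C_p(A)\subseteq\mathcal B_{AK}$ for all $p$, and Lemma 2 applies. □

Consequently, every Markov model has the form $\mathcal P^+_{\mathcal L}$ and is closed under all powers.

## 3. Conditional independence and interactions

Let $\mathcal H_{ij|K}$ be the set of Hermitian $g\in\mathcal B_{ijK}$ such that $[D_g^ma,b]=0$ for all $m\geq 0$, $a\in\mathcal B_i$ and $b\in\mathcal B_j$. It is closed and invariant under real multiples. By Lemma 2 for the sites $ijK$, the state $\rho_h$ satisfies $(ij|K)$ if and only if $\ln E_{ijK}e^h\in\mathcal H_{ij|K}$.

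A constraint $(ij|K)$ is said to *cover* $L$ if $ij\subseteq L\subseteq ijK$.

**Lemma 4.** *If $\rho_{th}$ satisfies $(ij|K)$ for infinitely many real $t$ then it does so for all of them. In this case $E_{ijK}h\in\mathcal H_{ij|K}$, and $\Pi_Lh=0$ for each $L$ covered by $(ij|K)$.*

*Proof.* Let $\sigma=E_{ijK}e^{th}$. The maps $D_{\ln\sigma}$ and $x\mapsto\sigma x\sigma^{-1}$ are diagonalizable with the same eigenspaces, so each is a polynomial in the other. The constraint is therefore equivalent to
$$[\sigma^ma\,(\operatorname{adj}\sigma)^m,b]=0,\qquad m\ge0,\ a\in\mathcal B_i,\ b\in\mathcal B_j,$$
where $\operatorname{adj}$ denotes the adjugate. As functions of $t$, the real and imaginary parts of the entries are finite sums $\sum_kc_ke^{\lambda_kt}$ with real $c_k,\lambda_k$. By Rolle's theorem, such a sum has finitely many real zeros unless it vanishes identically. This proves the first assertion.

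As $t\to0$, the matrices $t^{-1}\ln E_{ijK}e^{th}\in\mathcal H_{ij|K}$ converge to $g=E_{ijK}h$. Thus $g\in\mathcal H_{ij|K}$, and in particular $[[g,a],b]=0$. If $L$ is covered, two applications of Lemma 1 give $\Pi_Lg=0$, and $\Pi_Lg=\Pi_Lh$. □

It follows that a tempered family $\mathcal P^+_{\mathcal L}$ is closed under all powers.

**Lemma 5.** *If $\mathcal P^+_{\mathcal L}$ is tempered then every set that is not a clique of $G_{\mathcal L}$ is covered by a constraint from $\mathcal L$.*

*Proof.* Suppose that $L$ is not covered and contains different nonadjacent $i,j$. For each site $\ell$, choose a positive nonuniform pm $q_\ell$ on $X_\ell$. Choose a real function $f_\ell$ whose $q_\ell$-mean is zero and whose arithmetic mean $\bar f_\ell$ is not. Then $f_\ell$ is not constant. For small $\varepsilon$,
$$P_\varepsilon(x)=\Big[1+\varepsilon\prod_{\ell\in L}f_\ell(x_\ell)\Big]\prod_{\ell\in N}q_\ell(x_\ell)$$
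is a positive pm.

It satisfies every $(kl|K)\in\mathcal L$. Indeed, either $L\not\subseteq klK$ and the marginal to $klK$ is a product, or one of $k,l$ is outside $L$ and is independent of all the other sites.

The set $ij$ is covered because $i,j$ are nonadjacent. Hence $\Pi_{ij}\ln P_\varepsilon=0$ by Lemma 4. Differentiation at $\varepsilon=0$ gives
$$(f_i-\bar f_i)(f_j-\bar f_j)\prod_{\ell\in L\setminus ij}\bar f_\ell=0,$$
a contradiction. □

A *chain* along a path $v_0,\dots,v_m$ is a pm on $X_N$ proportional to $\prod_{k=1}^mT_k(x_{v_{k-1}},x_{v_k})$ with positive functions $T_k$. Chains factorize over the path and are therefore Markov over it.

**Lemma 6.** *Along a shortest bypass there is a chain outside $\mathcal P^+_{\mathcal L}$. If an inner vertex of this bypass is not binary, there is also a chain in $\mathcal P^+_{\mathcal L}$ whose normalized square is outside $\mathcal P^+_{\mathcal L}$.*

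*Proof.* Let $v_0,\dots,v_m$ be the bypass. A chain satisfies $(kl|K)\in\mathcal L$ if $k$ or $l$ is off the path, or if $K$ contains a vertex between them. In the remaining case the segment from $k$ to $l$ is a bypass, hence the whole path, and $K$ misses it. This case does occur. Consequently, a chain belongs to $\mathcal P^+_{\mathcal L}$ if and only if $v_0$ and $v_m$ are independent.

Choose surjections $\xi_k\colon X_{v_k}\to\{1,2\}$, and let $T_k$ be the entry of $M=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ at $(\xi_{k-1},\xi_k)$. The joint pm of the two ends is proportional to the entry at $(\xi_0,\xi_m)$ of
$$M\Delta_1M\Delta_2\cdots\Delta_{m-1}M,\tag{4}$$
where $\Delta_k$ is diagonal and lists the sizes of the two classes of $\xi_k$. This matrix is nonsingular, so the ends are dependent.

Now let an inner vertex $v_r$ have $d\ge3$ states. On $X_{v_r}$ consider the functions
$$y=(2,1,\dots,1),\qquad z=(2,1,3,2,\dots,2).$$
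Redefine $T_r$ as $1$ if $\xi_{r-1}=1$ and as $y(x_{v_r})$ otherwise. Redefine $T_{r+1}$ as $1$ if $\xi_{r+1}=1$ and as $z(x_{v_r})$ otherwise. In (4), the factor $M\Delta_rM$ is replaced by
$$\begin{pmatrix}d&\sum z\\ \sum y&\sum yz\end{pmatrix}=\begin{pmatrix}d&2d\\ d+1&2d+2\end{pmatrix}.$$
This is singular, so the ends are independent. After squaring the chain, the factor becomes
$$\begin{pmatrix}d&4d+2\\ d+3&4d+14\end{pmatrix},$$
with determinant $-6$. The other factors remain nonsingular, so the ends are dependent. □

## 4. Tempering and conditional independence

Lemmas 4 and 5 show that the logarithms of the members of a tempered family have interactions only on cliques. For quantum sites this does not imply the Markov property: condition (c) of Lemma 3 has to be proved for every $m$. The difficulty is that the constraints speak only about the truncations $E_{ijK}h$. The next lemma shows that the first failure of (c) is compatible with truncation.

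**Lemma 7.** *Let $G$ be a graph, $h$ Hermitian and $m\ge2$. Assume that $D_h^p\mathcal B_k\subseteq\mathcal B_{\operatorname{cl}(k)}$ for all $k\in N$ and $p<m$. If $K$ separates $i$ from $j$, $a\in\mathcal B_i$, $b\in\mathcal B_j$ and $E=E_{ijK}$, then*
$$[D_h^ma,b]=(-1)^m[a,D_h^mb],\tag{5}$$
$$E[D_h^ma,b]=[D_{Eh}^ma,b].\tag{6}$$

*Proof.* Partition $N\setminus K$ into $A\ni i$ and $B\ni j$ with no edge between them. Write $\mathcal C_p=\mathcal C_p(A)$ and $\mathcal C'_p=\mathcal C_p(B)$. By assumption, $\mathcal C_p\subseteq\mathcal B_{AK}$ and $\mathcal C'_p\subseteq\mathcal B_{BK}$ for $p<m$.

Let $x\in\mathcal B_A$ and $x'\in\mathcal B_B$. Induction on $q$, using (1), gives $[D_h^px,D_h^qx']=0$ for $p+q<m$. Hence
$$\mathcal C_p\ \text{and}\ \mathcal C'_q\ \text{commute if}\ p+q<m.\tag{7}$$
For $p+q=m-1$, eq. (1) then yields $[D_h^{p+1}a,D_h^qb]=-[D_h^pa,D_h^{q+1}b]$, and (5) follows.

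Put $y_0=h-E_{BK}h$ and $z_0=h-E_{AK}h$. By (2), $y_0\in\mathcal C_1$ and $z_0\in\mathcal C'_1$. Since $y_0\in\mathcal B_{AK}$, it equals $E_{AK}y_0=E_{AK}h-E_Kh$. Therefore
$$h=E_Kh+y_0+z_0 .$$
The matrix $Ey_0$ is the average of the conjugates of $y_0$ by the unitaries of $\mathcal B_{A\setminus i}\subseteq\mathcal C_1$. Thus $Ey_0\in\mathcal C_1$, and similarly $Ez_0\in\mathcal C'_1$.

Let $\delta=D_{E_Kh}$. For arbitrary $y\in\mathcal C_1$ and $z\in\mathcal C'_1$, put $\partial=\delta+D_y+D_z$. It is claimed that
$$[\partial^ma,b]=-\big[\delta^{m-2}[y,a],\,[z,b]\big].\tag{8}$$

For $p\le m-2$, the maps $D_z$ and $D_{z_0}$ annihilate $\mathcal C_p$ by (7), while $D_h$, $D_y$ and $D_{y_0}$ send it into $\mathcal C_{p+1}$. Hence $\delta$ and $\partial$ send $\mathcal C_p$ into $\mathcal C_{p+1}$. If also $p\ge1$, then $\partial-\delta$ sends $\mathcal C_p$ into itself.

Now $w=\partial a=[y,a]$ lies in $\mathcal C_1$, and $\partial b=[z,b]$ lies in $\mathcal C'_1$. The identity
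$$\partial^{p+1}w-\delta^{p+1}w=\partial(\partial^pw-\delta^pw)+(\partial-\delta)\delta^pw$$
shows by induction that $\partial^pw-\delta^pw\in\mathcal C_p$ for $0\le p\le m-2$. The matrix $\partial^{m-1}a=\partial^{m-2}w\in\mathcal C_{m-1}$ commutes with $b$. Applying $\partial$ to this vanishing commutator gives
$$[\partial^ma,b]=-[\partial^{m-2}w,[z,b]].$$
By (7), $\partial^{m-2}w$ can be replaced here by $\delta^{m-2}w$. This proves (8).

The choices $(y,z)=(y_0,z_0)$ and $(y,z)=(Ey_0,Ez_0)$ give $\partial=D_h$ and $\partial=D_{Eh}$, respectively. For $x\in\mathcal B_{AK}$ and $x'\in\mathcal B_{BK}$ one has $E[x,x']=[Ex,Ex']$, as is seen on elementary tensors. Moreover, $E$ commutes with $\delta$, $D_a$ and $D_b$. Thus $E$ maps the right-hand side of (8) for the first choice to that for the second one, which is (6). □

**Lemma 8.** *Let $G$ be a graph. Assume that $K$ separates $i$ from $j$ for each $(ij|K)\in\mathcal L$, and that every set that is not a clique is covered by a constraint from $\mathcal L$. If $\rho_{th}\in\mathcal P^+_{\mathcal L}$ for infinitely many $t$ then $\rho_h\in\mathcal M_G^+$.*

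*Proof.* By Lemma 4, $h$ is the sum of $\Pi_Lh$ over the cliques $L$. Hence the inclusions in Lemma 3(c) hold for $m=0,1$. Suppose that $m\geq2$ is the least exponent for which one of them fails, say at $i$. Then $\Pi_LD_h^m\mathcal B_i\neq\{0\}$ for some set $L$ that contains a site $j\notin\operatorname{cl}(i)$. With this $L$ fixed, call a site $k$ *active* if $\Pi_LD_h^m\mathcal B_k\ne\{0\}$.

Let $k$ be active and $l\in L\setminus\operatorname{cl}(k)$. By Lemma 1,
$$\Pi_L[D_h^ma,b]\ne0\quad\text{for some }a\in\mathcal B_k,\ b\in\mathcal B_l.\tag{9}$$
Since $N\setminus kl$ separates $k$ from $l$, eq. (5) gives $\Pi_L[a,D_h^mb]\neq0$. By Lemma 1 again, $k\in L$ and $l$ is active.

In particular, $i\in L$. Let $J$ be the connected component of $i$ in the complement of the graph induced by $G$ on $L$. By the previous paragraph, all sites of $J$ are active. As $i,j\in J$, this set is not a clique, and is covered by some $(kl|K)\in\mathcal L$. The sites $k,l\in J$ are nonadjacent, so (9) holds for them.

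Every site of $L\setminus J$ is adjacent to both $k$ and $l$, and must therefore belong to the separator $K$. Hence $L\subseteq klK$. With $E=E_{klK}$, eq. (6) and Lemma 4 give
$$\Pi_L[D_h^ma,b]=\Pi_LE[D_h^ma,b]=\Pi_L[D^m_{Eh}a,b]=0,$$
contrary to (9). □

*Proof of Theorem 1.* (i) By Lemmas 4 and 5, $\mathcal P^+_{\mathcal L}$ is contained in the log-convex family $\mathcal F_G^+$. If a Hermitian $g\in\mathcal A$ acts only on a clique then $\rho_g$ satisfies each $(ij|K)\in\mathcal L$, because $i$ or $j$ is outside the clique and splits off as a tensor factor. A state $\rho_{g_1+\dots+g_r}$ lies in the log-convex hull of $\rho_{rg_1},\dots,\rho_{rg_r}$. Hence the hull is all of $\mathcal F_G^+$.

(ii) The absence of bypasses means that $K$ separates $i$ from $j$ for each $(ij|K)\in\mathcal L$. Thus $\mathcal M_G^+\subseteq\mathcal P^+_{\mathcal L}$. Lemmas 5 and 8 give the opposite inclusion.

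(iii) Suppose that $\mathcal P^+_{\mathcal L}=\mathcal M^+_{G'}$. For each edge $kl$ of $G$, the proof of (i) provides a member that violates $(kl|N\setminus kl)$, so $kl$ is an edge of $G'$. Then all chains along a bypass belong to $\mathcal M^+_{G'}$, contradicting Lemma 6. The assertion on inner vertices follows from Lemma 6, because the family is closed under squaring by Lemma 4. □

*Proof of Corollary 1.* If no site is binary, Theorem 1 and the remark after Lemma 3 apply.

Otherwise, let $v$ be binary and $i,j$ two other sites. Let $\mathcal L$ consist of $(ij|v)$, $(ij|\emptyset)$ and all $(kl|K)$ with $k\notin ijv$. By the chain rule for mutual information, the last constraints say that each site outside $ijv$ splits off as a tensor factor.

Apply (3) to the marginal on $ijv$, with $K=v$. If there is one summand then $V'_1$ or $V''_1$ has dimension one, and $i$ or $j$ splits off. If there are two then all $V'_\alpha,V''_\alpha$ have dimension one, and $(ij|\emptyset)$ reads
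$$q_1q_2(\sigma'_1-\sigma'_2)\otimes(\sigma''_1-\sigma''_2)=0.$$
Again $i$ or $j$ splits off. Thus $\mathcal P^+_{\mathcal L}$ is the union of the Markov models of two graphs, with the single edges $iv$ and $jv$. It is tempered, and $i,v,j$ is a bypass. By Theorem 1(iii), it is not a Markov model. □

*Proof of Corollary 2.* If $\mathcal P^+_{\mathcal L}$ is log-convex then it equals $\mathcal F_G^+$ by Theorem 1(i). It contains all chains along the paths of $G$, so there is no bypass by Lemma 6. Hence it also equals $\mathcal M_G^+$.

Suppose that a quantum site $v$ has nonadjacent neighbours $i,j$. Let $h=f_iu+f_jw$, where $f_i\in\mathcal B_i$ and $f_j\in\mathcal B_j$ are real, diagonal and not scalar, and $u,w\in\mathcal B_v$ are Hermitian and do not commute. Then $\rho_h\in\mathcal F_G^+$, while
$$[D_h^2a,b]=[f_i,a]\,[f_j,b]\,[w,u]\neq0$$
for suitable $a\in\mathcal B_i$ and $b\in\mathcal B_j$. This contradicts Lemma 3.

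Conversely, the condition on neighbours implies that different maximal cliques share only classical sites. For $\rho_h\in\mathcal F_G^+$, write $h=\sum_Ch_C$ over the maximal cliques, with Hermitian $h_C\in\mathcal A\cap\mathcal B_C$. These terms commute. Hence, on $\mathcal B_i$ the powers of $D_h$ agree with those of $D_{h'}$, where $h'=\sum_{C\ni i}h_C\in\mathcal B_{\operatorname{cl}(i)}$. By Lemma 3, $\mathcal F_G^+\subseteq\mathcal M_G^+$. The two families thus coincide, and $\mathcal M_G^+$ is log-convex. □

## 5. Discussion and remarks

**5.1. The main result and earlier work.** The closest result is [11, Theorem 1]. It also allows sites with one state, but these can be deleted without affecting the assertion. Several tools are taken from that paper: the covering relation, analytic continuation in the exponent, differentiation at the uniform pm, and perturbations by a single interaction. The local geometry of such models is studied also in [2].

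The proof in [11] first shows that the family is closed under normalized products, and then multiplies two members to pass from an uncovered set to its subsets. Products are not available in a tempered family. Lemma 5 perturbs nonuniform product measures instead, and Lemma 6 deals with the constraints that are not separations.

Quantum Markov models were introduced in [8]. Brown and Poulin [1] characterized them by commuting decompositions of $h$ across every separator, and used the quantum interaction spaces. Lemma 2 is a modular form of the equality conditions for strong subadditivity; compare [3, 4, 12]. The equivalence of (a) and (b) in Lemma 3 follows from the intersection property proved by Lauritzen and Zwiernik [7, Proposition 2.5]. These works start from a given graph or a given constraint. Theorem 1 starts from arbitrary constraints and derives the graph.

By Corollary 2, log-convexity excludes even the Markov model of a path whose middle site is quantum. Tempering, in contrast, characterizes the Markov models for classical and quantum sites alike, when no site is binary.

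**5.2. Binary sites.** An exceptional family need not even be a union of Markov models. Take four classical binary sites and $\mathcal L=\{(12|34),(12|3),(12|4)\}$. Under the first constraint, let $f$ and $g$ be the conditional probabilities of a fixed value of $x_1$ and of $x_2$, given $(x_3,x_4)$. The other two constraints say that on each side of the square $X_3\times X_4$, one of $f,g$ is constant. A power replaces $f$ by $f^t/(f^t+(1-f)^t)$, and similarly $g$. The family is therefore tempered.

It has a member in which $f$ deviates from a constant at exactly one corner and $g$ at exactly the opposite one. A graph whose Markov model contains this member has the edges $13$ and $23$. That model then contains a chain violating $(12|4)$.

**5.3. Miscellany.** Theorem 1 also applies when the set $\{h\colon\rho_h\in\mathcal P^+_{\mathcal L}\}$ is star-shaped about some point. Indeed, the points about which it is star-shaped form a convex set. This set is invariant under conjugation by signed permutation matrices at each site. Averaging over these conjugations produces a scalar matrix, and so the family is tempered.

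The exponents $0$ and $1$ impose no condition. Whether closure under the exponent $-1$ suffices is not decided here. As in [11], the hypothesis of Theorem 1 is a property of the family, and no test for it in terms of $\mathcal L$ alone is claimed.

## 6. General probability measures

In this section all sites are classical, the $X_i$ are standard Borel spaces, and conditional independence has its usual meaning. Let $\mu=\bigotimes_i\mu_i$ be a product of pm's none of which is a point mass. The ambient class $\mathcal Q$ is one of the following:

- (A) the pm's equivalent to $\mu$;
- (B) the pm's absolutely continuous with respect to $\mu$;
- (C) all pm's on $X_N$, provided that every $X_i$ is uncountable.

On finite or countable spaces, (B) with $\mu$ of full support comprises all pm's. Let $\mathcal Q_{\mathcal L}$ consist of the members of $\mathcal Q$ that satisfy $\mathcal L$.

Log-convexity is understood as in [11, 5.3]. If two members are not mutually singular and have densities $p,q$ with respect to some measure, then the pm with density proportional to $p^tq^{1-t}$, $0<t<1$, must be a member. For $t=1/2$ it is called their *midpoint*.

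A *connectivity* is a family $\mathcal S$ of subsets of $N$ that contains the empty set, the singletons, and the union of any two intersecting members. A *split* is a partition $(A,B,K)$ of $N$, with empty parts allowed, such that no member of $\mathcal S$ contained in $AB$ meets both $A$ and $B$. A pm is *Markov over $\mathcal S$* if it satisfies $(A,B|K)$ for every split. For the connected vertex sets of a graph, this is the Markov property over the graph.

Let $\mathcal S_{\mathcal L}$ consist of the sets $S$ such that no $(ij|K)\in\mathcal L$ has $ij\subseteq S\subseteq N\setminus K$.

**Theorem 2.** *In case* (A), *$\mathcal Q_{\mathcal L}$ is log-convex if and only if it consists of all members of $\mathcal Q$ that are Markov over $G_{\mathcal L}$. In cases* (B) *and* (C), *it is log-convex if and only if $\mathcal S_{\mathcal L}$ is a connectivity and $\mathcal Q_{\mathcal L}$ consists of all members of $\mathcal Q$ that are Markov over it.*

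*Proof.* The following standard facts are used, see [6, Chapter 3]. For a pm with $\mu$-density $p$, the constraint $(ij|K)$ means that the marginal densities satisfy $p_{ijK}p_K=p_{iK}p_{jK}$ a.e. If $A,B,K$ partition $N$ then $(A,B|K)$ means that $p$ is a product $f(x_{AK})g(x_{BK})$ a.e. If $p>0$ a.e., the intersection property holds by Fubini's theorem, and so the pairwise Markov property over a graph implies the global one [6, Theorem 3.7].

*Sufficiency.* Let $P$ and $Q$ satisfy $(A,B|K)$ for a partition of $N$. Each is composed of a marginal on $K$ and two kernels, from $X_K$ to $X_A$ and to $X_B$. Average the two marginals and the respective kernels, and compose the averages into a pm $R$. By the Radon–Nikodym theorem for kernels, $P$ and $Q$ have $R$-densities of the form $f(x_{AK})g(x_{BK})$. Their log-convex combinations have such densities too, and hence satisfy the constraint. The three ambient classes are log-convex, so sufficiency follows.

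From now on, let $\mathcal Q_{\mathcal L}$ be log-convex and $P\in\mathcal Q_{\mathcal L}$. In cases (A) and (B), let $P'$ have $\mu$-density proportional to $\sqrt p$, where $p$ is that of $P$. In case (C), let $P'=P$. If $A,B,K$ partition $N$ and $P'$ satisfies $(A,B|K)$, then so does $P$.

*Conditioning.* It is claimed that $P'$ conditioned on any Borel rectangle $\prod_\ell Y_\ell$ of positive probability satisfies $\mathcal L$.

In cases (A) and (B), take the midpoint of $P$ and the product pm with density proportional to $\prod_\ell(1_{Y_\ell}+\varepsilon)^2$. As $\varepsilon\downarrow0$, its density converges in $L^1(\mu)$ to that of the conditioned $P'$. The marginal densities converge a.e. along a subsequence, so the constraints pass to the limit.

In case (C), it suffices to condition on one coordinate at a time. By the Borel isomorphism theorem [5, 15.6], $X_\ell$ is isomorphic to a square. It therefore contains an uncountable Borel set $Z$ that is null for the $\ell$-th marginal of $P$. By the same theorem, there is a Borel injection of $X_\ell$ into itself that fixes $Y_\ell\setminus Z$ pointwise and maps its complement onto $Z$. Apply this injection to the $\ell$-th coordinate. The image of $P$ satisfies the same constraints as $P$. It is the restriction of $P$ to $\{x_\ell\in Y_\ell\}$ plus a measure singular to $P$. Its midpoint with $P$ is $P$ conditioned on $\{x_\ell\in Y_\ell\}$, and the claim follows.

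Let $(ij|K)\in\mathcal L$ and $K\subseteq K'\subseteq N\setminus ij$. By the claim, under $P'$ the coordinates $x_i,x_j$ are independent given $x_K$ and any finite partition of $X_{K'\setminus K}$ into rectangles. Take a refining sequence of such partitions that generates the Borel sets. Martingale convergence gives
$$P'\ \text{satisfies}\ (ij|K').\tag{10}$$

*Lifting.* Choose Borel maps $\xi_\ell\colon X_\ell\to\{1,2\}$ whose two classes have positive $\mu_\ell$-measure. A pm on $\{1,2\}^N$ is lifted to $X_N$ by replacing each symbol with an independent draw from $\mu_\ell$ conditioned on the corresponding class. A pm and its lift satisfy the same constraints, and lifting commutes with log-convex combinations. Thus the pm's on $\{1,2\}^N$ that satisfy $\mathcal L$ form a log-convex family; in case (A), only the positive ones are considered.

*Case* (A). By (10), $P'$ is pairwise Markov over $G_{\mathcal L}$. Hence $P'$ and $P$ are Markov over it. Corollary 2 and Theorem 1(iii), applied on $\{1,2\}^N$, show that there is no bypass. Therefore, every pm that is Markov over $G_{\mathcal L}$ satisfies $\mathcal L$.

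*Cases* (B) *and* (C). Let $W_S$ be uniform on the points of $\{1,2\}^N$ that are constant on $S$. It violates $(ij|K)$ exactly when $ij\subseteq S\subseteq N\setminus K$, so it satisfies $\mathcal L$ exactly when $S\in\mathcal S_{\mathcal L}$. If $S$ and $S'$ intersect, the midpoint of $W_S$ and $W_{S'}$ is $W_{S\cup S'}$. Hence $\mathcal S_{\mathcal L}$ is a connectivity.

Given $(ij|K)\in\mathcal L$, let $A$ be the largest member of $\mathcal S_{\mathcal L}$ that contains $i$ and avoids $K$. Then $j\notin A$, and $(A,N\setminus AK,K)$ is a split. Thus the Markov property over $\mathcal S_{\mathcal L}$ implies $\mathcal L$.

It remains to prove that $P'$ satisfies $(A,B|K)$ for each split. Induction on $|AB|$ is used, the assertion being trivial if $A$ or $B$ is empty. Otherwise, $AB\notin\mathcal S_{\mathcal L}$. By (10), $P'$ then satisfies $(ij|K)$ for some $i,j\in AB$, and by symmetry it can be assumed that $i\in A$.

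Moving a site into $K$ produces another split. By the induction hypothesis, $P'$ satisfies
$$(i,B\setminus j\,|\,jK)\quad\text{and}\quad(A\setminus i,B\,|\,iK).$$
Contraction of the first constraint with $(ij|K)$ gives $(i,jB|K)$, and hence $(i,B|K)$. Contraction of this with the second constraint gives $(A,B|K)$. □

Graphs do not suffice in cases (B) and (C). On three sites, the constraints $(12|3)$, $(13|2)$ and $(23|1)$ define a log-convex family that contains the lift of $W_N$. A graph over which this lift is Markov must have an edge, and its Markov model then violates one of the three constraints.

The link between families of connected sets and constraints that persist under enlarging the conditioning set goes back to Matúš [10], and the last induction is an argument of that kind. The pm's $W_S$ play the role of the two-tuple relations of database theory [13]. The additional point in Theorem 2 is that log-convexity forces both this persistence and the closure under unions.

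## References

[1] W. Brown and D. Poulin (2012) Quantum Markov networks and commuting Hamiltonians. arXiv:1206.0755.

[2] R.J. Evans (2020) Model selection and local geometry. *Ann. Statist.* **48** 3513–3544.

[3] P. Hayden, R. Jozsa, D. Petz and A. Winter (2004) Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Comm. Math. Phys.* **246** 359–374.

[4] A. Jenčová (2010) The structure of strongly additive states and Markov triplets on the CAR algebra. arXiv:1008.0982.

[5] A.S. Kechris (1995) *Classical Descriptive Set Theory.* Springer, New York.

[6] S.L. Lauritzen (1996) *Graphical Models.* Oxford University Press, Oxford.

[7] S. Lauritzen and P. Zwiernik (2026) The Markov marginal problem for density operators. arXiv:2605.19453.

[8] M.S. Leifer and D. Poulin (2008) Quantum graphical models and belief propagation. *Ann. Physics* **323** 1899–1946.

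[9] E.H. Lieb and M.B. Ruskai (1973) Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* **14** 1938–1941.

[10] F. Matúš (1992) Ascending and descending conditional independence relations. In: *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, Vol. B. Academia, Prague, 189–200.

[11] F. Matúš (2012) On conditional independence and log-convexity. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1137–1147.

[12] D. Petz (2003) Monotonicity of quantum relative entropy revisited. *Rev. Math. Phys.* **15** 79–91.

[13] Y. Sagiv, C. Delobel, D.S. Parker and R. Fagin (1981) An equivalence between relational database dependencies and a fragment of propositional logic. *J. ACM* **28** 435–453.
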